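\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,times}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Log}{\mathsf{Log}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Done}{\mathsf{Done}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Even}{\mathsf{Even}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sem}[1]{\llbracket{#1}\rrbracket}

\title{Threshold Belief without Negative Introspection}
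\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the modal logic of knowledge and of probability above a threshold $c$, over finite models in which one full-support prior is conditioned on what the agent knows. For $\mathsf{S5}$ knowledge and $c=\frac12$, this logic is axiomatized by a theorem of Lenzen, recast by van Eijck and Renne. We show that no such theorem is possible for $\mathsf{S4.3}$ knowledge. For every real $c\in(0,1)$, the validities are not recursively enumerable, even at modal depth two and even if countable models are admitted. The same lower bound holds for every class of finite preorders of unbounded depth that is nested or has bounded width. For rational $c$, this gives a dichotomy over all finite-width extensions of $\mathsf{S4}$: the logic is decidable if the depth is finite, and has no recursive axiomatization otherwise. Unbounded depth alone does not suffice, since for rational $c$ the logics over $\mathsf{S4}$ and $\mathsf{S4.2}$ are decidable. Finally, for rational $c$, satisfiability over $\mathsf{S4.2}$ frames of depth at most three is many-one equivalent to Hilbert's tenth problem over $\Rat$.
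\end{abstract}

\section{Introduction}

Scott \cite{Sco} characterized by linear algebra the orderings of a finite algebra of events that come from a probability measure, and Segerberg \cite{Seg} turned this characterization into a modal completeness theorem. Lenzen \cite{Len80} did the same for the unary operator ``more probable than not.'' Van Eijck and Renne \cite{vER} recast his result for a language with operators $K$ for knowledge and $B$ for belief. Their models are finite and carry a prior of full support and an equivalence relation $R$. At each world the agent conditions the prior on the $R$-accessible worlds. She knows what then has probability $1$, and she believes what then has probability above her betting threshold $c$.

\begin{theorem}[\cite{Len80}, as formulated in \cite{vER}]\label{thm:lenzen}
For $c=\frac12$, the formulas valid in these models are exactly the theorems of the calculus $\mathsf{KB.5}$.
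\end{theorem}

Only the recursiveness of this calculus will matter here. The models make sense for any reflexive $R$, and they are then Williamson's models of evidential probability \cite[Ch.~10]{Wil}. There is good reason to consider such $R$, because negative introspection is widely rejected for knowledge. The usual replacements for $\mathsf{S5}$ come from the sequence
\begin{equation}\label{eq:six}
\mathsf{S4}\subset\mathsf{S4.2}\subset\mathsf{S4.3}\subset\mathsf{S4F}\subset\mathsf{S4.4}\subset\mathsf{S5};
\end{equation}
see \cite{Len78,Sta}. For an agent who bets, another natural class is that of the nested preorders, which Geanakoplos \cite{Gea} identified in his study of when information cannot hurt a decision maker.

This paper asks how far Theorem~\ref{thm:lenzen} can be extended to these kinds of knowledge, allowing any recursive calculus whatsoever. For rational thresholds and finite models, the answer is that exactly one logic in \eqref{eq:six} admits no completeness theorem, namely $\mathsf{S4.3}$. The nested preorders admit none either. The failure does not depend on exact ties at the threshold: a single reduction works for all thresholds at once.

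We know of no earlier lower bound of this kind for these models. In the $\mathsf{S5}$ setting, Moss and Pedersen \cite{MP} show that measurable majorities have no \emph{finite} axiomatization, though they have a recursive one. The closest work on other frames is Feng's \cite{Fen}, which concerns the modal logic that compares numbers of successors. Feng proves completeness and decidability over transitive, Euclidean, and symmetric frames, and notes that reflexive transitive frames may need further axioms. Our lower bound for finite $\mathsf{S4.3}$ frames transfers to that language (Remark~\ref{rem:counting}). Undecidability is known for temporal logics with frequencies \cite{BDL} or probabilities \cite{CK}. Those languages have next and until operators, whereas ours cannot refer to an immediate successor. The matrix encoding of Post's problem that we use is a standard device from the theory of probabilistic automata; see \cite{Paz,BC}.

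Section~\ref{sec:models} defines the models. Section~\ref{sec:compare} shows how beliefs about auxiliary letters can certify comparisons of probability.

Section~\ref{sec:lower} proves the main result, Theorem~\ref{thm:main}. At any real threshold in $(0,1)$, a class of finite preorders of unbounded depth has no recursive axiomatization if it is nested or has bounded width. The class need not have any closure properties.

Section~\ref{sec:upper} marks the limits of this result for rational thresholds. Among extensions of $\mathsf{S4}$ of finite width, unbounded depth is the only obstacle to decidability. Over $\mathsf{S4}$ and $\mathsf{S4.2}$, decidability holds in spite of unbounded depth.

Section~\ref{sec:hilbert} shows that, for rational thresholds, bounding the depth of $\mathsf{S4.2}$ frames by three makes satisfiability equivalent to Hilbert's tenth problem over $\Rat$. That problem is undecidable according to the recent preprints \cite{OAI,BB}. None of our proofs depends on them.

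\section{Epistemic Probability Models on Preorders}\label{sec:models}

\begin{definition}
A \emph{frame} is a nonempty set $W$ with a reflexive and transitive relation $R$. Frames are finite unless we say otherwise. A \emph{model} adds a valuation and a probability measure $P$ that is positive at every world. Formulas are given by
\[
\varphi::=\top\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid K\varphi\mid B\varphi,
\]
and $\check K$ abbreviates $\lnot K\lnot$. Let $R(w):=\{v\mid wRv\}$, let $\sem\varphi$ be the set of worlds satisfying $\varphi$, and put
\[
|\varphi|_w:=P(\sem\varphi\cap R(w)),\qquad P_w(\varphi):=|\varphi|_w/|\top|_w.
\]
For a threshold $c\in(0,1)$, the modal clauses are
\[
w\models K\varphi\ \text{ iff }\ P_w(\varphi)=1,\qquad
w\models B\varphi\ \text{ iff }\ P_w(\varphi)>c.
\]
We write $\Log_c(\C)$ for the set of formulas true at all worlds of all models on frames in the class $\C$.
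\end{definition}

When $R$ is symmetric, this is the semantics of \cite{vER}. By full support, $w\models K\varphi$ iff $R(w)\subseteq\sem\varphi$. Truth at $w$ depends only on the submodel on $R(w)$. It is also unaffected by rescaling $P$, so we use positive \emph{weights} without normalizing them.

If $wRv$, we say that $w$ \emph{sees} $v$ and picture $v$ above $w$. Two worlds are \emph{comparable} if one sees the other. A \emph{cluster} is a maximal set of worlds that all see each other, and a \emph{chain} is a set of pairwise comparable worlds from distinct clusters.

\begin{definition}
The \emph{depth} of a frame is the largest size of a chain. Its \emph{width} is the largest number of pairwise incomparable worlds within one set $R(w)$. A frame is
\begin{itemize}
\item \emph{linear} if it has width $1$;
\item \emph{directed} if $R(u)\cap R(v)\neq\emptyset$ whenever $u,v\in R(w)$;
\item \emph{nested} if, whenever $u,v\in R(w)$, the sets $R(u)$ and $R(v)$ are disjoint or one includes the other.
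\end{itemize}
\end{definition}

The frames for $\mathsf{S4.2}$ are the directed ones, and those for $\mathsf{S4.3}$ are the linear ones. Linear frames are nested. The frames for $\mathsf{S4F}$, $\mathsf{S4.4}$, and $\mathsf{S5}$ are linear and have depth at most two.

\begin{example}[A tip]
A bettor receives a tip, which is sound ($p$) at world $v$ and unsound at world $w$. If it is sound, she knows this. If it is not, she cannot tell. So $R(v)=\{v\}$ and $R(w)=\{w,v\}$. With $P(v)=\frac13$ and $c=\frac12$, the formula $Bp$ is true at $v$ and false at $w$. Hence the $\mathsf{KB.5}$ axiom $\lnot Bp\to K\lnot Bp$ fails at $w$. A formula that has $B$ inside $K$ now constrains several conditionalizations of the same prior.
\end{example}

\section{Comparison by Belief}\label{sec:compare}

Given letters $p_1,\dots,p_n$, we call the formulas $p_j\land\bigwedge_{l\neq j}\lnot p_l$ \emph{labels}. Each world satisfies at most one label. In this section, $\varphi$ and $\psi$ are disjunctions of labels with no label in common. Each pair $(\varphi,\psi)$ has its own fresh \emph{auxiliary} letters.

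\begin{definition}
With an auxiliary letter $d$ and $\delta:=d\land\lnot\varphi\land\lnot\psi$, let
\[
\varphi\prec\psi\quad\text{abbreviate}\quad B(\delta\lor\psi)\land\lnot B(\delta\lor\varphi).
\]
\end{definition}

\begin{lemma}[Inequalities]\label{lem:less}
Let $c\in(0,1)$.
\begin{enumerate}
\item In any finite or countable model, $w\models\varphi\prec\psi$ implies $|\varphi|_w<|\psi|_w$.
\item Take finitely many pairs $(\varphi,\psi)$ and a model whose worlds form a finite chain. We can insert unlabelled worlds into the chain and reinterpret the auxiliary letters so that, for each pair and each old world $w$,
\[
|\varphi|_w<|\psi|_w\quad\text{implies}\quad P_w(\delta\lor\varphi)<c<P_w(\delta\lor\psi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, we have $|\delta|_w+|\varphi|_w\leq c|\top|_w<|\delta|_w+|\psi|_w$.

For Item 2, make the auxiliary letters false at the old worlds, and treat those worlds from the top down. On reaching $w$, use the current weights to define, for each pair,
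\[
\lambda_d:=c(|\top|_w+\Lambda)-|\delta|_w-\tfrac12(|\varphi|_w+|\psi|_w).
\]
For large $\Lambda$, all these numbers lie in $(0,\Lambda)$. Cut that interval at the points $\lambda_d$. For each piece, insert directly above $w$ a world whose weight is the length of the piece, and make $d$ true at the pieces to the left of $\lambda_d$. Now $c$ is the average of $P_w(\delta\lor\varphi)$ and $P_w(\delta\lor\psi)$, which gives the claim at $w$. The worlds treated earlier do not see the new ones.
\end{proof}

At rational thresholds we can also certify equalities. This is used only in Section~\ref{sec:hilbert}.

\begin{definition}
Let $c=p/q$ in lowest terms. With indices modulo $q$, put
\[
\Even(\chi_0,\dots,\chi_{q-1}):=\bigwedge_{i<q}\lnot B(\chi_i\lor\dots\lor\chi_{i+p-1}).
\]
Take satisfiable, mutually exclusive, and jointly exhaustive Boolean formulas $\sigma_0,\dots,\sigma_{q-1}$ in auxiliary letters, and put $\delta_i:=\sigma_i\land\lnot\varphi\land\lnot\psi$. Let $\varphi\approx\psi$ abbreviate
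\[
\Even(\delta_0\lor\varphi,\delta_1\lor\psi,\delta_2,\dots,\delta_{q-1})\land
\Even(\delta_0\lor\psi,\delta_1\lor\varphi,\delta_2,\dots,\delta_{q-1}).
\]
\end{definition}

\begin{lemma}[Equalities]\label{lem:equal}
Let $c\in(0,1)\cap\Rat$.
\begin{enumerate}
\item $w\models\varphi\approx\psi$ implies $|\varphi|_w=|\psi|_w$.
\item Take finitely many pairs $(\varphi,\psi)$ and a model. We can add unlabelled worlds to its clusters and reinterpret the auxiliary letters so that the converse of Item 1 holds for these pairs at all worlds.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the $\chi_i$ partition $R(w)$ and $\Even(\chi_0,\dots,\chi_{q-1})$ holds at $w$. The $q$ disjunctions cover each world $p$ times, so their probabilities sum to $qc$. None exceeds $c$, so all equal $c$. Subtracting consecutive ones gives $P_w(\chi_i)=P_w(\chi_{i+p})$. As $p$ and $q$ are coprime, every $\chi_i$ has probability $1/q$. Thus $\varphi\approx\psi$ gives $P_w(\delta_0\lor\varphi)=1/q=P_w(\delta_0\lor\psi)$, which proves Item 1.

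For Item 2, treat each cluster after all those strictly above it. Let $w$ be in the current cluster, to which we add worlds of total weight $\Lambda$. For a given pair, let $\chi_0,\dots,\chi_{q-1}$ be the first list in the definition of $\approx$. For large $\Lambda$, the numbers $(|\top|_w+\Lambda)/q-|\chi_i|_w$ are positive, and they sum to $\Lambda$. Divide $(0,\Lambda)$ into intervals of these lengths and assign $\sigma_i$ to the $i$th interval. The new worlds are the pieces of the common refinement of these divisions over all pairs, weighted by length. Each $\chi_i$ now has probability $1/q$ at $w$. If $|\varphi|_w=|\psi|_w$, then so does each member of the second list.
\end{proof}

\section{Frames with No Complete Calculus}\label{sec:lower}

\begin{theorem}[Non-axiomatizability]\label{thm:main}
Let $c\in(0,1)$ be real, and let $\C$ be one of the following:
\begin{enumerate}
\item[(a)] a class of finite nested frames of unbounded depth;
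\item[(b)] a class of finite frames of bounded width and unbounded depth;
\item[(c)] the class of all finite or countably infinite linear frames, with countably additive priors.
\end{enumerate}
Then $\Log_c(\C)$ is $\Pi^0_1$-hard, already for formulas of modal depth two. In particular, it is not recursively enumerable.
\end{theorem}

The proof stores upper and lower estimates of a vector as the weights of labels. Moving down a chain, we repeatedly multiply the vector by a matrix. Weights can only grow as we move down, so we alternate between two sets of labels and rescale at each step.

\subsection{The Reduction}

An instance of Post's correspondence problem is a finite family $(\alpha_a,\beta_a)_{a\in A}$ of pairs of binary words. A solution is a nonempty word $\omega\in A^*$ for which the corresponding concatenations $\alpha_\omega$ and $\beta_\omega$ are equal. Solvability is $\Sigma^0_1$-complete \cite{Pos}.

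Let $U$ and $U'$ be the numbers with binary expansions $1\alpha_\omega$ and $1\beta_\omega$. Let $e=1$ if $\omega$ is empty and $e=2$ otherwise. Define
\[
z(\omega):=2^{|\omega|}\,(1,\,e,\,U,\,U',\,U^2,\,UU',\,U'^2).
\]
The empty word gives the all-ones vector $\mathbf 1$. Appending $a$ multiplies each of $U$ and $U'$ by a power of two and adds a nonnegative integer, both depending only on $a$. So we can compute nonnegative integer matrices $M_a$ with
\[
z(\omega a)=M_az(\omega)\geq 2z(\omega)\quad\text{(coordinatewise)}.
\]
Put $f:=(0,1,0,0,0,2,0)$ and $g:=(1,0,0,0,1,0,1)$. Then $(f-g)\cdot z(\omega)=2^{|\omega|}\bigl(e-1-(U-U')^2\bigr)$, so
\begin{equation}\label{eq:pcp}
\omega\text{ is a solution}\quad\text{iff}\quad g\cdot z(\omega)<f\cdot z(\omega).
\end{equation}
Write $M_{a,k}$ for row $k$ of $M_a$, and let $b\geq2$ bound all entries of the matrices.

Our formula also has two parameters $\ell$ and $J$, which depend only on $\C$. An \emph{$(\ell,n)$-configuration} consists of a world $w_0$, of $\ell$ pairwise incomparable \emph{side worlds} in $R(w_0)$, and of a chain of $n$ worlds in $R(w_0)$ each of which is incomparable with every side world.

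In cases (a) and (c), put $\ell:=0$ and $J:=1$. In case (b), let $m$ bound the width. The frames in $\C$ contain $(0,n)$-configurations for all $n$ and no $(m,1)$-configuration. Let $\ell$ be the largest number such that they contain $(\ell,n)$-configurations for all $n$. Fix $N$ such that they contain no $(\ell+1,N)$-configuration, and put $J:=m^2N+1$.

For $i\in\{0,1\}$, we use the labels
\[
x^i_{k,r},\ y^i_{k,r}\ \ (1\leq k\leq7,\ 1\leq r\leq b),\qquad h^i_1,\dots,h^i_J,
\]
together with further labels $u,s_1,\dots,s_\ell$. The weights of $x^i_{k,r}$ and $y^i_{k,r}$ will be lower and upper estimates of coordinate $k$ of a vector. The copies indexed by $r$ let us form linear combinations: for $\lambda\in\{0,\dots,b\}^7$, put
\[
x^i[\lambda]:=\bigvee_k\bigvee_{r\leq\lambda_k}x^i_{k,r},\qquad
y^i[\lambda]:=\bigvee_k\bigvee_{r\leq\lambda_k}y^i_{k,r}.
\]
The labels $h^i_j$ and $s_l$ matter only for case (b), and $u$ only for case (c). We abbreviate
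\[
X^i:=\bigvee_{k,r}x^i_{k,r},\qquad H^i:=\bigvee_jh^i_j,\qquad
\rho:=X^0\lor X^1\lor H^0\lor H^1,\qquad y^i_*:=y^i_{1,1},
\]
and define
\begin{align*}
\Init^i&:=\bigwedge_{k,r,k',r'}(x^i_{k,r}\prec y^i_{k',r'}),\\
\Step^i_a&:=\bigl((y^{1-i}_*\lor u)\prec y^i_*\bigr)\land
\bigwedge_{k,r}\bigl((x^i_{k,r}\prec x^{1-i}[M_{a,k}])\land(y^{1-i}[M_{a,k}]\prec y^i_{k,r})\bigr),\\
\Done^i&:=\bigwedge_j(y^i_*\prec h^i_j),\\
\Test^i&:=\Init^i\lor\Bigl(\Done^{1-i}\land\bigvee_{a\in A}\Step^i_a\Bigr),\\
\Goal^i&:=y^i[g]\prec x^i[f].
\end{align*}

\begin{definition}
Let $\theta$ be the conjunction of the following, over all $i$, $j$, and $l$.
\begin{enumerate}
\item[(F1)] $(\Done^0\land\Goal^0)\lor(\Done^1\land\Goal^1)$.
\item[(F2)] $K\bigl((X^i\lor H^i)\to\Test^i\bigr)$.
\item[(F3)] $K\bigl(X^i\to(h^i_j\prec y^i_*)\bigr)$.
\item[(F4)] $K\bigl(h^i_j\to\bigwedge_{j'\neq j}(h^i_{j'}\prec h^i_j)\bigr)$.
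\item[(F5)] $\check Ku\land K(u\to K\lnot X^i)$.
\item[(F6)] $\check Ks_l\land K(\rho\to K\lnot s_l)\land K\bigl(s_l\to K\lnot(\rho\lor\bigvee_{l'\neq l}s_{l'})\bigr)$.
\end{enumerate}
\end{definition}

The formula $\theta$ has modal depth two, is computable from the instance, and does not depend on $c$. The next two lemmas show that $\lnot\theta\in\Log_c(\C)$ iff the instance has no solution. This proves Theorem~\ref{thm:main}.

\subsection{Models from Solutions}

\begin{lemma}\label{lem:build}
If the instance has a solution, then $\theta$ is satisfiable on a finite frame in $\C$.
\end{lemma}

\begin{proof}
Let $a_1\cdots a_n$ be a solution and put $z_t:=z(a_1\cdots a_t)$. By \eqref{eq:pcp}, there is $\varepsilon\in(0,\frac12)$ with
\[
(1+\varepsilon)^{n+1}g\cdot z_n<(1-\varepsilon)^{n+1}f\cdot z_n.
\]
Put $Y_t:=(1+\varepsilon)^{t+1}2^t$. We build a chain downward, starting from a $u$-world of weight $1$. To \emph{raise} a label to a value is to add a new bottom world with that label, weighted so that the label's total weight becomes that value. For $t=0,\dots,n$ and $i:=t\bmod2$, do the following in order:
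\begin{enumerate}
\item raise each $y^i_{k,r}$ to $(1+\varepsilon)^{t+1}z_{t,k}$, so that $y^i_*$ has weight $Y_t$;
\item raise each $x^i_{k,r}$ to $(1-\varepsilon)^{t+1}z_{t,k}$;
\item for $j=1,\dots,J$, raise $h^i_j$ to $(1+j/J)Y_t$.
\end{enumerate}
These labels have weight $0$ before stage $t$ if $t<2$, and otherwise were last raised at stage $t-2$. Since $z_t\geq4z_{t-2}$, $4(1-\varepsilon)^2>1$, and $2Y_{t-2}<Y_t$, every new world has positive weight.

For the moment, read $\prec$ as comparison of weights. Consider a world added in step 2 or 3 of stage $t$. If $t=0$, it satisfies $\Init^0$. If $t>0$, it satisfies $\Done^{1-i}$ because of step 3 of stage $t-1$. It also satisfies $\Step^i_{a_t}$, because $Y_{t-1}+1<Y_t$ and
\[
|x^{1-i}[M_{a_t,k}]|=(1-\varepsilon)^tz_{t,k},\qquad
|y^{1-i}[M_{a_t,k}]|=(1+\varepsilon)^tz_{t,k}.
\]
This gives (F2). Until it is raised at stage $t$, each $h^i_j$ has weight less than $Y_t$, which gives (F3) and (F4). At the bottom world, (F1) holds by the choice of $\varepsilon$, and (F5) holds by construction.

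Apply Lemma~\ref{lem:less}(2). We obtain a chain, say of $n'$ worlds, in which all the comparisons just used hold in their official sense. The probabilities involved lie strictly on the required sides of $c$.

Now choose an $(\ell,n')$-configuration in a finite frame of $\C$, and copy our weights and valuation onto its chain. Label the side worlds $s_1,\dots,s_\ell$ and leave the remaining worlds unlabelled. Give all worlds off the chain a small positive weight. As that weight tends to $0$, the conditional probabilities of Boolean formulas at the chain worlds tend to their former values. Those at $w_0$ tend to the former values at the bottom of the chain. So (F1)--(F4) hold at $w_0$ if the weight is small enough. The placement of the labels gives (F5) and (F6).
\end{proof}

\subsection{Solutions from Models}

\begin{lemma}\label{lem:sound}
If $\theta$ is satisfiable on a frame in $\C$, then the instance has a solution.
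\end{lemma}

\begin{proof}
Let $w_0\models\theta$. All worlds mentioned below lie in $R(w_0)$, and we use Lemma~\ref{lem:less}(1) without comment. Suppose there is no solution. Let $Z$ be the closed convex cone generated by the vectors $z(\omega)$. Then $0,\mathbf1\in Z$ and $M_aZ\subseteq Z$. By \eqref{eq:pcp}, every $z\in Z$ satisfies $f\cdot z\leq g\cdot z$.

Call a set $S$ of worlds \emph{$i$-good} if there is a witness $z\in Z$ with
\[
P(\sem{x^i_{k,r}}\cap S)\leq z_k\leq P(\sem{y^i_{k,r}}\cap S)\qquad\text{for all }k,r.
\]
A set without $X^i$-worlds is $i$-good, with witness $0$. A finite disjoint union of $i$-good sets is $i$-good, by adding witnesses. Adding worlds that falsify $X^i$ to an $i$-good set leaves it $i$-good.

Call $(w,i)$ \emph{faulty} if $w\models\Done^i$ and $R(w)$ is not $i$-good. By (F1), some $i$ has $w_0\models\Done^i\land\Goal^i$. A witness $z$ for $R(w_0)$ would satisfy
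\[
g\cdot z\leq|y^i[g]|_{w_0}<|x^i[f]|_{w_0}\leq f\cdot z,
\]
so $(w_0,i)$ is faulty.

\medskip\noindent
\emph{Claim.} If $(w,i)$ is faulty, then some $v\in R(w)$ satisfies $X^i\lor H^i$ and is such that $R(v)$ is not $i$-good. In cases (a) and (c), we can take $v\models X^i$.

\medskip\noindent
\emph{Cases (a) and (c).} List the $X^i$-worlds of $R(w)$ as $v_1,v_2,\dots$, and suppose that every $R(v_n)$ is $i$-good. By nestedness, $R(v_1)\cup\dots\cup R(v_n)$ is a disjoint union of some of its terms, so it is $i$-good. If the list is finite, it follows that $R(w)$ is $i$-good. If the list is infinite, the witnesses for these unions lie in the compact set $Z\cap[0,1]^7$. By countable additivity, any limit point of them is a witness for $R(w)$. Either way we contradict faultiness.

\medskip\noindent
\emph{Case (b).} By (F6), there are $\ell$ pairwise incomparable worlds, each incomparable with every $\rho$-world. Let $v$ be a $\rho$-world. A chain of $N$ $\rho$-worlds incomparable with $v$ would yield an $(\ell+1,N)$-configuration, with $v$ as the extra side world. So there is no such chain. A finite partial order with no chain of size $N$ is a union of fewer than $N$ antichains. Therefore:
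\begin{equation}\label{eq:few}
\text{the $\rho$-worlds incomparable with a given $\rho$-world lie in at most $mN$ clusters.}
\end{equation}

Since $R(w)$ is not $i$-good, it contains $X^i$-worlds. Among the clusters of $R(w)$ that contain such worlds, take the lowest ones, and pick an $X^i$-world from each. The chosen worlds $v_1,\dots,v_p$ are pairwise incomparable, so $p\leq m$. Every $X^i$-world of $R(w)$ is seen by one of them. By (F3) and $w\models\Done^i$, each $j$ satisfies
\[
|h^i_j|_{v_1}<|y^i_*|_{v_1}\leq|y^i_*|_w<|h^i_j|_w.
\]
So there is an $h^i_j$-world $t_j\in R(w)\setminus R(v_1)$. By (F4), the worlds $t_1,\dots,t_J$ lie in distinct clusters. As $J>m\cdot mN$, it follows from \eqref{eq:few} that one of them, say $v$, is comparable with all of $v_1,\dots,v_p$.

Now $v_1$ does not see $v$, so $v$ sees $v_1$. No other $v_q$ sees $v$, for it would then see $v_1$. Hence $v$ sees every $v_q$. So $R(v)$ is a subset of $R(w)$ containing all the $X^i$-worlds of $R(w)$, and it cannot be $i$-good. This proves the Claim.

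\medskip
Let $(w,i)$ be faulty and take $v$ from the Claim. By (F2), $v\models\Test^i$. If $v\models\Init^i$, then $(\max_{k,r}|x^i_{k,r}|_v)\mathbf1$ would witness that $R(v)$ is $i$-good. So $v\models\Done^{1-i}\land\Step^i_a$ for some $a$. If $z$ witnessed that $R(v)$ is $(1-i)$-good, we would have
\[
|x^i_{k,r}|_v<|x^{1-i}[M_{a,k}]|_v\leq(M_az)_k\leq|y^{1-i}[M_{a,k}]|_v<|y^i_{k,r}|_v,
\]
and $M_az$ would witness that $R(v)$ is $i$-good. Hence $(v,1-i)$ is faulty. Moreover, $\Step^i_a$ gives
\[
|y^{1-i}_*|_v+|u|_v<|y^i_*|_v\leq|y^i_*|_w.
\]

Iterating, we get an infinite sequence of faulty pairs $(w,i)$ along which $|y^i_*|_w$ strictly decreases. This is impossible in a finite model. In case (c), use (F5) to fix a $u$-world. It sees none of the worlds $v$ supplied by the Claim, so by linearity all of them see it. Each decrease is then at least the weight of this world, which is again impossible.
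\end{proof}

\begin{remark}
Modal depth two is optimal. A formula of modal depth at most one keeps its truth value at $w$ if we make $R(w)$ a single cluster. So for $c=\frac12$, such a formula is valid over linear frames iff it is a theorem of $\mathsf{KB.5}$.
\end{remark}

\begin{remark}\label{rem:counting}
For $c=\frac12$, the chain in Lemma~\ref{lem:build} can be given rational weights, and hence integer weights. Replacing each world of weight $n$ by a cluster of $n$ copies makes the prior uniform. Under a uniform prior, $B\varphi$ says that more successors satisfy $\varphi$ than $\lnot\varphi$. So the counting logic studied in \cite{Fen} also has no recursive axiomatization over finite linear frames.
\end{remark}

\section{Frames with a Decidable Logic}\label{sec:upper}

From now on, $c\in(0,1)$ is rational and all frames are finite. We use the standard fact that one can decide whether a Boolean combination of rational linear inequalities has a real solution, and can compute a rational solution if it does.

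Let $\theta$ now be an arbitrary formula. A \emph{type} is a set of subformulas of $\theta$ that respects $\top$, $\lnot$, and $\land$. Its \emph{pattern} is the set of its members that begin with $K$ or $B$. Let $\Theta$ be the set of types. For $T\in\Real^\Theta$, put $T(\varphi):=\sum_{t\ni\varphi}T_t$ and $\|T\|:=\sum_tT_t$.

For a pattern $\pi$, a \emph{$\pi$-vector} is a nonzero nonnegative vector supported on types with pattern $\pi$. Let $\Gamma_\pi$ be the set of all nonzero nonnegative $T$ such that, for all subformulas $K\varphi$ and $B\psi$ of $\theta$,
\[
K\varphi\in\pi\ \text{ iff }\ T(\varphi)=\|T\|,\qquad
B\psi\in\pi\ \text{ iff }\ T(\psi)>c\|T\|.
\]
Each $\Gamma_\pi$ is closed under sums and positive multiples.

\begin{definition}
A \emph{diagram} is a finite nonempty partial order in which each node $C$ carries a pattern $\pi$ and a $\pi$-vector $x_C$ such that
\[
T_C:=\sum_{D\geq C}x_D\in\Gamma_\pi.
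\]
Its \emph{total} is $\sum_Cx_C$.
\end{definition}

A model gives a diagram whose nodes are its clusters, where $x_C$ records the weight of each type in $C$. Conversely, given a diagram, replace each node $C$ by a cluster with one world of weight $(x_C)_t$ for each $t\in\supp x_C$, and make the letters in $t$ true there. By induction on subformulas, each world satisfies exactly the members of its type. The modal cases are the conditions $T_C\in\Gamma_\pi$.

In particular, satisfiability on a given frame is decidable: try each assignment of types to worlds and solve for the weights.

\subsection{Finite Width}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $c\in(0,1)\cap\Rat$. Let $\C$ be the class of finite frames of a normal extension of $\mathsf{S4}$, and suppose $\C$ has bounded width. If $\C$ has bounded depth, then $\Log_c(\C)$ is decidable. Otherwise $\Log_c(\C)$ is not recursively enumerable.
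\end{theorem}

\begin{proof}
The second statement is Theorem~\ref{thm:main}(b). For the first, note that $\C$ is closed under generated subframes and bounded morphic images, and hence under shrinking clusters. So we need only consider rooted frames. Passing from a model to its diagram and back, we may also assume that clusters have at most $|\Theta|$ worlds.

As width and depth are bounded, the clusters of a rooted frame in $\C$ form one of finitely many partial orders. For each such order, the tuples of cluster sizes that give frames in $\C$ form a downward closed set. By Dickson's lemma, the complement of this set has finitely many minimal elements, so the set is decidable. We can therefore list the finitely many relevant frames and test each of them.
\end{proof}

\subsection{All Frames and Directed Frames}

When the frames are unrestricted, a cluster can be duplicated any number of times without duplicating what it sees. We show that this reduces satisfiability to a computation with linear subspaces.

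\begin{theorem}\label{thm:s4}
Let $c\in(0,1)\cap\Rat$. Then $\Log_c(\C)$ is decidable when $\C$ is the class of all finite frames, and also when $\C$ is the class of all finite directed frames.
\end{theorem}

In the first case, let $\D$ be the family of all diagrams. In the directed case, each $R(w)$ has a greatest cluster, and every frame with a greatest cluster is directed. So for each nonempty $F\subseteq\Theta$ in turn, we let $\D$ be the family of diagrams having a greatest node whose vector has support $F$. It suffices to compute which types occur in diagrams of $\D$.

Let $\T$ be the set of totals of diagrams in $\D$. Call $(x,y)$ \emph{realized} if $x=x_C$ and $x+y=T_C$ for a node $C$ of a diagram in $\D$. In that case $y\in\T\cup\{0\}$, since the nodes strictly above $C$, if there are any, form a diagram in $\D$.

\begin{lemma}\label{lem:ops}
We have the following.
\begin{enumerate}
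\item $\T$ is closed under positive multiples and sums.
\item If $y\in\T$, $x$ is a $\pi$-vector, and $x+y\in\Gamma_\pi$, then $(x,y)$ is realized.
\item If $(x,y)$ is realized and $\alpha,\beta>0$, then $\alpha x+\beta y\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, multiples come from rescaling and sums from disjoint unions. In the directed case the union must be repaired. Let its two maximal nodes carry $f_1$ and $f_2$, and put $g:=\varepsilon f_1$, with $\varepsilon>0$ so small that both $f_i-g$ are positive on $F$. Replace each $f_i$ by $f_i-g$. Add a new greatest node carrying $g$, and one more node carrying $g$ that is comparable only with the new greatest node. The old nodes keep their vectors $T_C$. The new nodes have $T_C=g$ and $T_C=2g$, which are positive multiples of $f_1$. So we have a diagram in $\D$ with the required total.

For Item 2, put a node carrying $x$ below all nodes of a diagram with total $y$.

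For Item 3, if $y=0$ then $x\in\T$ and Item 1 applies. Otherwise, put $n$ pairwise incomparable nodes carrying $x$ below all nodes of a diagram with total $y$. This shows that $nx+y\in\T$. For $n>\alpha/\beta$, Item 1 gives
\[
\alpha x+\beta y=\tfrac\alpha n(nx+y)+(\beta-\tfrac\alpha n)y\in\T.\qedhere
\]
\end{proof}

For $S\subseteq\Theta$, say that $(x,y)$ is \emph{realized in $S$} if it is realized and $\supp(x+y)\subseteq S$. Let $E_S$ be the linear span of the first members of such pairs. The second members also lie in $E_S$, because $D\geq C$ implies $\supp T_D\subseteq\supp T_C$. Since $E_S$ is spanned by vectors each having a single pattern, it is closed under projection to the coordinates of any one pattern.

\begin{lemma}\label{lem:span}
If $S\neq\emptyset$ and $T\in E_S$ is positive on all of $S$, then $T\in\T$.
\end{lemma}

\begin{proof}
We first show that every $\pi$-vector $x\in E_S$ is the first member of a pair realized in $S$. Write $x=\sum_j\lambda_jx_j$ with real coefficients and with $(x_j,y_j)$ realized in $S$. By projecting, we may assume that all $x_j$ are $\pi$-vectors. Take $\Lambda>\max_j|\lambda_j|$ and put
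\[
y:=\sum_j\bigl((\Lambda-\lambda_j)x_j+\Lambda y_j\bigr).
\]
Then $y\in\T$ by Lemma~\ref{lem:ops}(1,3), and $x+y=\Lambda\sum_j(x_j+y_j)\in\Gamma_\pi$. By Lemma~\ref{lem:ops}(2), the pair $(x,y)$ is realized in $S$.

The nonnegative vectors of $E_S$ form a polyhedral cone. Choose finitely many nonzero generators $x_j$ of this cone. By projecting, we may take each to have a single pattern, so there are pairs $(x_j,y_j)$ realized in $S$. For small $\varepsilon>0$, the vector $T-\varepsilon\sum_j(x_j+y_j)$ lies in the cone and thus equals $\sum_j\mu_jx_j$ with $\mu_j\geq0$. By Lemma~\ref{lem:ops}(1,3),
\[
T=\sum_j\bigl((\mu_j+\varepsilon)x_j+\varepsilon y_j\bigr)\in\T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:s4}]
We maintain subspaces $G_S\subseteq E_S$ with rational bases, one for each $S\subseteq\Theta$, starting from $G_S=\{0\}$. Search for sets $S,S'$, a pattern $\pi$, and vectors $x,y$ such that:
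\begin{itemize}
\item $y\in G_S$ is nonnegative and has support $S$;
\item $x$ is a $\pi$-vector and $x+y\in\Gamma_\pi$;
\item in the directed case, if $S=\emptyset$ then $\supp x=F$;
\item $\supp(x+y)\subseteq S'$ and $x\notin G_{S'}$.
\end{itemize}
For fixed $S,S',\pi$, this is a Boolean combination of rational linear inequalities. If it is solvable, take a rational solution, add $x$ to the basis of $G_{S'}$, and search again. The pair $(x,y)$ is realized: use a one-node diagram if $S=\emptyset$, and Lemmas~\ref{lem:span} and \ref{lem:ops}(2) otherwise. So we still have $G_{S'}\subseteq E_{S'}$. Each round increases a dimension, so the process stops.

When it stops, every node $C$ of every diagram in $\D$ satisfies $x_C\in G_{S'}$ for all $S'\supseteq\supp T_C$. We prove this by induction from the top of the diagram. Put $y:=T_C-x_C$ and $S:=\supp y$. Each $D>C$ has $\supp T_D\subseteq S$, so $x_D\in G_S$, and hence $y\in G_S$. If we had $x_C\notin G_{S'}$, the search would succeed with $(x_C,y)$.

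Thus $G_\Theta=E_\Theta$. A type $t$ occurs in a diagram of $\D$ iff some basis vector of $G_\Theta$ is nonzero at $t$.
\end{proof}

\begin{corollary}\label{cor:six}
Let $c\in(0,1)\cap\Rat$, and let $\C$ be the class of finite frames of one of the six logics in \eqref{eq:six}. Then $\Log_c(\C)$ is $\Pi^0_1$-complete for $\mathsf{S4.3}$ and decidable for the other five.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:s4} for the first two logics and Theorem~\ref{thm:dichotomy} for the last three. For $\mathsf{S4.3}$, Theorem~\ref{thm:main} gives hardness, and satisfiability is recursively enumerable because we can test the finite linear frames one by one.
\end{proof}

\section{Directed Frames of Bounded Depth}\label{sec:hilbert}

The repair in Lemma~\ref{lem:ops}(1) increases the depth. If that is forbidden, a formula can force many clusters to copy the weights of a single top cluster. This lets it multiply.

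Hilbert's tenth problem over $\Rat$, written $\mathrm{H10}(\Rat)$, asks whether a given multivariate polynomial with integer coefficients has a rational zero.

\begin{theorem}\label{thm:h10}
Let $c\in(0,1)\cap\Rat$. For every $n\geq3$, $\mathrm{H10}(\Rat)$ is many-one reducible to satisfiability over finite directed frames of depth at most $n$. For $n=3$, the two problems are many-one equivalent.
\end{theorem}

\begin{proof}
\emph{From equations to formulas.} Given a polynomial equation, write each unknown as a difference of two positive unknowns, move the negative terms across, and add $1$ to both sides. Then name each subterm, including the constant $1$, by an unknown. This yields a system of equations $\xi_i=1$, $\xi_i=\xi_j$, $\xi_i+\xi_j=\xi_l$, and $\xi_i\xi_j=\xi_l$, to be solved in positive rationals $\xi_1,\dots,\xi_k$. Put $\xi_0:=1$ and write $\xi_i+\xi_j$ as $\xi_i\xi_0+\xi_0\xi_j$. After cancelling common terms, each equation has the form
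\begin{equation}\label{eq:quad}
\sum_{(j,i)\in E}\xi_j\xi_i=\sum_{(j,i)\in E'}\xi_j\xi_i
\end{equation}
with disjoint $E,E'\subseteq\{0,\dots,k\}^2$.

Take labels $o$, $\tau_i$, and $\mu_{j,i}$ for $0\leq i,j\leq k$. Put $\kappa_j:=\bigvee_i\mu_{j,i}$ and $\mu_E:=\bigvee_{(j,i)\in E}\mu_{j,i}$. Let $\eta_3$ be the conjunction of the following, over all $i$ and $j$.
\begin{enumerate}
\item[(G1)] $o\land\check K\kappa_j\land K(\kappa_j\to K\lnot o)\land K(\tau_i\to K\lnot\kappa_j)$.
\item[(G2)] $K\bigl(\kappa_j\to(\mu_{j,i}\approx\tau_i)\bigr)$.
\item[(G3)] $\mu_{j,0}\approx\mu_{0,j}$, for $j\geq1$.
\item[(G4)] $\mu_E\approx\mu_{E'}$, for each equation \eqref{eq:quad}.
\end{enumerate}

Suppose the system has a solution, and write $\xi_j=n_j/n_0$ with positive integers $n_0,\dots,n_k$. Take a top cluster with a $\tau_i$-world of weight $\xi_i$ for each $i$. Below it, for each $j$, place $n_j$ clusters, each with a $\mu_{j,i}$-world of weight $\xi_i$ for each $i$. Make all these middle clusters pairwise incomparable, and put an $o$-world $w_0$ below everything. Then $|\mu_{j,i}|_{w_0}=n_0\xi_j\xi_i$. So all the required equalities hold numerically, and Lemma~\ref{lem:equal}(2) gives a model of $\eta_3$ that is directed and has depth three.

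Conversely, let $w_0\models\eta_3$ in a directed frame of depth at most three. Let $F$ be the greatest cluster of $R(w_0)$, and let $\lambda_i$ be the weight of $\tau_i$ in $F$. Consider a $\kappa_j$-world $w\in R(w_0)$, with cluster $C$. By (G2) it sees a $\tau_i$-world for some $i$. By (G1), that world is strictly above $w$, and $w$ is strictly above $w_0$. The bound on depth now forces $R(w)=C\cup F$, and so some $\lambda_i$ is positive. By (G1) again, $C$ contains no $\tau$-labels and $F$ contains no $\mu$-labels. Hence (G2) says that $\mu_{j,i}$ has weight $\lambda_i$ in $C$, for every $i$.

Let $n_j\geq1$ be the number of clusters in $R(w_0)$ that contain a $\kappa_j$-world. We have shown that
\[
|\mu_{j,i}|_{w_0}=n_j\lambda_i.
\]
By (G3), $n_j\lambda_0=n_0\lambda_j$, so all $\lambda_i$ are positive. Putting $\xi_j:=n_j/n_0$, we get $|\mu_{j,i}|_{w_0}=n_0\lambda_0\,\xi_j\xi_i$. By (G4), these positive rationals solve the system.

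For greater depths, put $\eta_{n+1}:=p\land\check K(K\lnot p\land\eta_n)$ with a fresh letter $p$. If $\eta_{n+1}$ holds at a world, then $\eta_n$ holds strictly above it. Conversely, a rooted model of $\eta_n$ becomes a model of $\eta_{n+1}$ when we add a new root at which alone $p$ is true. So, over directed frames, $\eta_{n+1}$ is satisfiable in depth at most $n+1$ iff $\eta_n$ is satisfiable in depth at most $n$.

\medskip\noindent
\emph{From formulas to equations.} Given a formula $\theta$, use the notation of Section~\ref{sec:upper}. For patterns $\pi_0,\pi_1$ and a set $Q$ of patterns, consider the following system. Its unknowns are a $\pi_0$-vector $x$ with $x(\theta)>0$, a $\pi_1$-vector $f$, and, for each $\pi\in Q$, a $\pi$-vector $x_\pi$ and a number $n_\pi>0$. Its conditions are
\begin{equation}\label{eq:system}
f\in\Gamma_{\pi_1},\qquad x_\pi+f\in\Gamma_\pi\ \ (\pi\in Q),\qquad
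x+\sum_{\pi\in Q}n_\pi x_\pi+f\in\Gamma_{\pi_0}.
\end{equation}
We claim that $\theta$ is satisfiable over directed frames of depth at most three iff one of these finitely many systems has a rational solution.

Suppose $\theta$ holds at the root of such a model, and pass to its diagram. If there is only one node, put a copy of it underneath. The diagram now has a least node carrying some $x$, a greatest node carrying some $f$, and a possibly empty antichain between them. Let $Q$ be the set of patterns in the antichain, let $n_\pi$ count its nodes of pattern $\pi$, and let $x_\pi$ be the average of their vectors. Then \eqref{eq:system} holds, because $\Gamma_\pi$ is convex. With the integers $n_\pi$ fixed, the system is linear, so it has a rational solution.

Conversely, take a rational solution and let $L$ be a common denominator of the $n_\pi$. Let the greatest node carry $f$. Below it, place an antichain consisting of $Ln_\pi$ nodes carrying $x_\pi$, for each $\pi\in Q$, and $L-1$ nodes carrying $f$. Let the least node carry $Lx$. The $L-1$ extra nodes have $T_C=2f\in\Gamma_{\pi_1}$, and at the least node $T_C$ is $L$ times the last vector in \eqref{eq:system}. So this is a diagram, and the claim follows.

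We have obtained an existential sentence about the ordered field $\Rat$. Remove negations by trichotomy. By Lagrange's four-square theorem, a rational $a$ is positive iff $a(b_1^2+\dots+b_4^2)=1$ for some rationals $b_1,\dots,b_4$. Finally, merge conjunctions of equations by sums of squares and disjunctions by products. This leaves a single polynomial equation.
\end{proof}

Bhargava and Burungale's preprint \cite{BB} states that $\mathbb Z$ is Diophantine in $\Rat$, which makes $\mathrm{H10}(\Rat)$ $\Sigma^0_1$-complete. Granting that result, for rational $c$ the logic of finite directed frames of depth at most $n$ has no recursive axiomatization for any $n\geq3$. Yet the intersection of these logics is decidable, by Theorem~\ref{thm:s4}. The bound three is then exact, since directed frames of depth at most two are linear and fall under Theorem~\ref{thm:dichotomy}.

\section{Conclusion}

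\paragraph{Summary}
The completeness theorem of Lenzen and of van Eijck and Renne has no counterpart for $\mathsf{S4.3}$ knowledge or for finite nested frames, at any threshold in $(0,1)$. For rational thresholds and finite models, a finite-width extension of $\mathsf{S4}$ admits a recursive calculus exactly when it has finite depth. In the same setting, infinite width behaves differently: $\mathsf{S4}$ and $\mathsf{S4.2}$ give decidable logics, while satisfiability for $\mathsf{S4.2}$ at depth three is equivalent to $\mathrm{H10}(\Rat)$.

\paragraph{Open Questions for Future Work}
\begin{enumerate}
\item Theorem~\ref{thm:s4} gives algorithms but no informative axioms. Are there schemes in the style of Scott's that are complete over $\mathsf{S4}$ or $\mathsf{S4.2}$? What is the complexity of these logics?
\item We have kept transitivity throughout. Is the logic of finite reflexive and symmetric frames decidable at rational thresholds?
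\item Does Theorem~\ref{thm:s4} remain true when countable models are admitted? Its proof uses induction from the top of a finite diagram.
\end{enumerate}

\end{document}
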